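# Nearly tight deterministic evaluation bounds for composite nonsmooth optimization with a sparse Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many evaluations of $c$ a deterministic algorithm needs to find an $\epsilon$-critical point of $\Phi(x)=f(x)+h(c(x))$. Here $f$ and $c$ have Lipschitz derivatives, $h$ is convex and Lipschitz, $f$ and $h$ are known, and each component of $c$ depends on a known set of at most $s$ of the $n$ variables. Trust-region theory gives the order $\epsilon^{-2}$ for every fixed $s$. We prove that, up to factors polylogarithmic in $n$ and $1/\epsilon$, the optimal order is $\epsilon^{-1}$ for $s=1$ and $\epsilon^{-2}$ for $s\ge2$. If the initial level set lies in a known ball of fixed radius, these orders become $\epsilon^{-1/2}$ and $\epsilon^{-2s/(s+2)}$. The upper bounds use function values only and do not count arithmetic. The lower bounds require $n$ to be at least of the stated order and use the $\ell_1$-norm on the range of $c$. They hold even with exact Jacobians, for a known convex quadratic plus unknown functions of disjoint groups of $s$ variables.

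**Keywords** Nonsmooth optimization · Derivative-free optimization · Partial separability · Worst-case complexity · Lower bounds

**Mathematics Subject Classification** 90C30 · 90C56 · 90C60 · 68Q25

## 1 Introduction

This paper is concerned with problems of the form

$$\min_{x\in\mathbb R^n}\ \Phi(x)\equiv f(x)+h(c(x)), \tag{1}$$

in which a smooth function $f$ and a convex function $h$ are given explicitly, while the smooth map $c:\mathbb R^n\to\mathbb R^r$ is a black box. We suppose that each component $c_i$ involves at most $s$ variables. This covers minimax and $L_1$ problems with sparse Jacobians, partially separable objectives (where $h$ is a sum), and exact penalty functions of separable programs (where $s=1$).

Grapiglia et al. (2016, Corollary 1) showed that their derivative-free trust-region algorithm finds an $\epsilon$-critical point of $\Phi$ within

$$O\left(K|\log\epsilon|\,\epsilon^{-2}\right) \tag{2}$$

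evaluations, where $K$ is the cost of building fully linear models. Garmanjani et al. (2016) removed the logarithm, and Davar and Grapiglia (2024) improved the dependence on $n$. In general one takes $K=n+1$, but sparsity allows $K=s+1$ (Newsam and Ramsdell 1983; see also Colson and Toint 2005). Thus sparsity makes each iteration cheap. Our question is whether it also allows a smaller power of $1/\epsilon$ in (2).

Two groups of lower bounds bear on this question. The first comes from chain functions hidden by a rotation. In high dimension, they show that $\Omega(\epsilon^{-2})$ gradients (Carmon et al. 2020) or $\Omega(n\epsilon^{-2})$ function values (Xia and Yuan 2026) are needed. The rotation, however, destroys sparsity.

The second group concerns smooth functions in a fixed dimension $d$, and applies to (1) with $d=s$. The complexity is of order $\log(1/\epsilon)$ for $d=1$ (Chewi et al. 2023) and $\epsilon^{-1}$ for $d=2$ (Hollender and Zampetakis 2023). A recent preprint (arXiv:2612.42959) obtains $\epsilon^{-2}$, up to logarithms, for $d\ge6$, and leaves a gap for $3\le d\le5$.

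We determine the optimal exponent for deterministic algorithms and every fixed $s$:

| | $s=1$ | $s\ge2$ |
|---|---|---|
| bounded initial gap | $\epsilon^{-1}$ | $\epsilon^{-2}$ |
| bounded initial gap and level set | $\epsilon^{-1/2}$ | $\epsilon^{-2s/(s+2)}$ |

The entries are tight up to factors polylogarithmic in $n$ and $1/\epsilon$, provided that $n$ is at least of the order of the entry. Only evaluations are counted, and the lower bounds measure the Lipschitz constants with the $\ell_1$-norm on $\mathbb R^r$. Hence the exponent in (2) can be halved for univariate components. For bivariate components it cannot be lowered without a further assumption, although the complexity for a single bivariate function is only $\epsilon^{-1}$. We are not aware of an earlier determination of these exponents, apart from the first row for $s\ge6$.

Section 2 fixes the problem class and constructs the models. Sections 3 and 4 give the algorithm and the upper bounds. Section 5 introduces the hard problems, and Sect. 6 proves the lower bounds.

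## 2 Preliminaries

The norm on the space of variables is Euclidean, and $B[x;\rho]$ denotes a closed ball. The space $\mathbb R^r$ carries an arbitrary given norm, and Jacobians carry the induced norm. Logarithms are natural, and constants in $O_s(\cdot)$ depend only on $s$. We use the criticality measure of Cartis et al. (2011) and Grapiglia et al. (2016).

**Definition 1** Let

$$l(x,d)=f(x)+\nabla f(x)^Td+h(c(x)+J_c(x)d),\qquad \psi_1(x)=\Phi(x)-\min_{\|d\|\le1}l(x,d).$$

A point $x$ is *$\epsilon$-critical* if $\psi_1(x)\le\epsilon$.

If $h$ is linear, then $\psi_1(x)=\|\nabla\Phi(x)\|$. For $L,D>0$ and $R\in(0,+\infty]$, let $\mathcal P_s(n,L,D,R)$ be the class of problems (1), with any $r$ and a starting point $x_0$, that satisfy the following assumptions.

**A1** The maps $\nabla f$ and $J_c$ are Lipschitz on $\mathbb R^n$, with constants $L_f$ and $L_c$.

**A2** The function $h$ is convex and $L_h$-Lipschitz, and $L_f+L_hL_c\le L$.

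**A3** Each $c_i$ depends only on the variables in a set $S_i$ with $|S_i|\le s$.

**A4** We have $\Phi(x_0)-\inf\Phi\le D$ and $\{x:\Phi(x)\le\Phi(x_0)\}\subseteq B[x_0;R]$.

An algorithm receives all these data except $c$. One *evaluation* returns the whole vector $c(x)$. An algorithm is *deterministic* if its evaluation points, its decision to stop and its output are Borel functions of the preceding answers. Our bounds are expressed through

$$U=\frac{LD}{\epsilon^2},\qquad V=\frac{LR}{\epsilon},\qquad 
T_s=\begin{cases}\min\{U,V\}^{1/2},&s=1,\\ \min\{U,V^{2s/(s+2)}\},&s\ge2.\end{cases} \tag{3}$$

**Lemma 1** *Suppose that* A1 *and* A2 *hold. Let $0<\epsilon\le L$ and $\Delta=\epsilon/L$. Then, for all $x$:*

(a) *$|\Phi(x+d)-l(x,d)|\le L\|d\|^2/2$ for all $d$;*

(b) *$\min_{\|d\|\le\Delta}l(x,d)\le\Phi(x)-\Delta\psi_1(x)$;*

(c) *if $\Phi(x)\le\Phi(x+d)+\epsilon\Delta/2$ whenever $\|d\|\le\Delta$, then $x$ is $\epsilon$-critical.*

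*Proof* Part (a) follows from Taylor's theorem and the Lipschitz continuity of $h$. Part (b) holds because $l(x,\cdot)$ is convex and $\Delta\le1$. For (c), take a minimizer $d$ in (b). By (a),

$$\Delta\psi_1(x)\le\Phi(x)-\Phi(x+d)+L\Delta^2/2\le\epsilon\Delta. \qquad\square$$

**Definition 2** An *$\alpha$-model at $x$* is a function $\tilde l(x,d)=f(x)+\nabla f(x)^Td+h(c(x)+\tilde Jd)$ such that $|\tilde l(x,d)-l(x,d)|\le\alpha\|d\|$ for all $d$.

**Lemma 2** *Suppose that* A1–A3 *hold and let $\alpha>0$. An $\alpha$-model at $x$ can be computed in either of two ways:*

(a) *from $c(x)$ and $c(x+\tau e_j)$, $j=1,\dots,n$, where $\tau=2\alpha/(L\sqrt n)$;*

(b) *from $s+1$ evaluations.*

*Proof* (a) Each column of the forward-difference matrix $\tilde J$ has error at most $L_c\tau/2$. Hence $L_h\|\tilde J-J_c(x)\|\le L\tau\sqrt n/2=\alpha$.

(b) We follow Newsam and Ramsdell (1983). Let $v_k=(1^{k-1},\dots,n^{k-1})^T$ for $k=1,\dots,s$. Since Vandermonde matrices are nonsingular, the map $J\mapsto(Jv_1,\dots,Jv_s)$ is injective on the matrices with the sparsity pattern in A3. Apply a fixed linear left inverse to the quotients $(c(x+\tau v_k)-c(x))/\tau$. The result satisfies $L_h\|\tilde J-J_c(x)\|\le CL\tau$, where $C$ depends only on the pattern and the norms. Take $\tau=\alpha/(CL)$. $\square$

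Values of components obtained at different points can be recombined into values of $c$ at new points, as Price and Toint (2006) did in pattern search. The next lemma uses this to approximate $\Phi$ on a whole ball.

**Lemma 3** *Suppose that* A1–A3 *hold. Let $x\in\mathbb R^n$, $\rho,\theta>0$ and $g=2+2\theta^{-1}\log(9n)$. One can construct a function $\tilde\Phi$ with*

$$|\tilde\Phi(y)-\Phi(y)|\le\tfrac32L\theta^2\rho^2\quad\text{for all }y\in B[x;\rho], \tag{4}$$

*using at most $g$ evaluations if $s=1$, and at most $\lceil sg^s\log(ng)\rceil$ evaluations if $s\ge2$.*

*Proof* We may take $x=0$. Let

$$\Gamma=\left\{\rho n^{-1/2}\sinh(k\theta):k\in\mathbb Z,\ |k|\theta\le\operatorname{arsinh}\sqrt n\right\}.$$

Since $\operatorname{arsinh}\sqrt n\le\frac12\log(9n)$, we have $|\Gamma|\le g/2$. Given $y\in B[0;\rho]$, round each coordinate towards zero to obtain $\hat y\in\Gamma^n$. If $|y_j|=\rho n^{-1/2}\sinh u$, then

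$$|y_j-\hat y_j|\le\theta\rho n^{-1/2}\cosh u=\theta\,(y_j^2+\rho^2/n)^{1/2}.$$

Therefore $\|y-\hat y\|^2\le2\theta^2\rho^2$.

Put $\alpha=L\theta\rho/3$, take $\tau$ from Lemma 2(a), and let $\Gamma'=\Gamma\cup(\Gamma+\tau)$, so that $|\Gamma'|\le g$. We choose points of $(\Gamma')^n$ such that, on every set of $\min\{s,n\}$ coordinates, every assignment of values from $\Gamma'$ occurs.

For $s=1$, the constant vectors suffice. For $s\ge2$, there are at most $(ng)^s$ pairs consisting of a set and an assignment. A sample of $M=\lceil sg^s\log(ng)\rceil$ independent uniform points misses a given pair with probability at most $(1-g^{-s})^M<(ng)^{-s}$. Thus a suitable choice exists, and it can be fixed in advance.

By A3, the evaluations at these points determine $c$ on all of $(\Gamma')^n$. Lemma 2(a) then gives an $\alpha$-model at every point of $\Gamma^n$. Set $\tilde\Phi(y)=\tilde l(\hat y,y-\hat y)$. By Lemma 1(a), the error is at most $L\theta^2\rho^2+\sqrt2\,\alpha\theta\rho$, which proves (4). $\square$

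## 3 Algorithm

For $s\ge2$, we follow the plan of Vavasis (1993), in which a grid search precedes local descent. For $s=1$, the grid search is cheap enough to be repeated on shrinking balls. We localize it by distance penalties, as in the variational principle of Ekeland (1974). A related localization underlies the method of Hollender and Zampetakis (2023).

**Algorithm 1** (Sparse Composite Algorithm)

**Step 0** Set $\Delta=\epsilon/L$, $k=0$, $y_0=x_0$ and $D_0=D$. If $U$ attains the minimum in (3), go to Step 2.

**Step 1** Set $\theta=1/T_1$ if $s=1$, and $\theta=T_s^{-1/s}\log(9n)$ otherwise. Replace $y_0$ by the output of Algorithm 2 with input $(x_0,R,\theta,0)$, and set $D_0=4L\theta^2R^2$.

**Step 2** If $s\ge2$, go to Step 4.

**Step 3** Set $D_k=16^{-k}D_0$. If $D_k\le\epsilon\Delta/4$, return $y_k$. Otherwise, set

$$\beta_k=\frac{\epsilon}{2^{k+3}},\qquad \rho_k=\frac{D_k}{\beta_k},\qquad \theta_k=\frac{\beta_k}{8\sqrt{LD_k}},\qquad p_k(y)=\sum_{i=0}^k\beta_i\|y-y_i\|.$$

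Let $y_{k+1}$ be the output of Algorithm 2 with input $(y_k,\rho_k,\theta_k,p_k)$. Increase $k$ by one and repeat Step 3.

**Step 4** Build an $(\epsilon/8)$-model at $y_k$ by Lemma 2(b), and let $d_k$ minimize it over $\|d\|\le\Delta$. If $\Phi(y_k)-\Phi(y_k+d_k)\le\epsilon\Delta/4$, return $y_k$. Otherwise, set $y_{k+1}=y_k+d_k$, increase $k$ by one and repeat Step 4.

**Algorithm 2** (Grid Search) The input is $(x,\rho,\theta,p)$, where $p$ is a known continuous function. Construct $\tilde\Phi$ by Lemma 3. Return a point $x^+\in B[x;\rho]$ at which $\tilde\Phi+p$ is within $L\theta^2\rho^2$ of its infimum over that ball.

By (4), the output of Algorithm 2 satisfies

$$(\Phi+p)(x^+)\le\min_{B[x;\rho]}(\Phi+p)+4L\theta^2\rho^2. \tag{5}$$

*Remark 1* The minimization in Algorithm 2 needs no evaluations, but its arithmetic cost may be exponential in $n$. We make no claim about running time.

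## 4 Worst-case complexity analysis

**Theorem 1** *Suppose that* A1–A4 *hold, $0<\epsilon\le L$ and $T_s\ge2$. Then Algorithm 1 returns an $\epsilon$-critical point. The number of evaluations is $O(T_1\log(2n))$ if $s=1$, and $O_s(T_s\log^2(nT_s))$ if $s\ge2$.*

*Proof* If Step 1 is executed, then $R<\infty$ and $B[x_0;R]$ contains a global minimizer. By A4 and (5), we therefore have

$$\Phi(y_0)\le\inf\Phi+D_0 \tag{6}$$

in all cases. By Lemma 3, Step 1 costs $O(T_1\log(2n))$ evaluations if $s=1$, and $O_s(T_s\log(nT_s))$ otherwise. The number $U_0=LD_0/\epsilon^2$ equals $U$ if Step 1 is skipped and $4\theta^2V^2$ if it is not. Hence

$$U_0\le4T_1^2\quad(s=1),\qquad U_0\le4T_s\log^2(9n)\quad(s\ge2). \tag{7}$$

Suppose that $s\ge2$. Lemma 1(a), (b) and the accuracy of the model give

$$\Phi(y_k+d_k)\le\Phi(y_k)-\Delta\psi_1(y_k)+\epsilon\Delta/4+\epsilon\Delta/2.$$

Thus the stopping test in Step 4 implies $\psi_1(y_k)\le\epsilon$. Every other iteration lowers $\Phi$ by more than $\epsilon^2/(4L)$. By (6), there are at most $4U_0+1$ iterations, each with at most $s+2$ evaluations. The bound follows from (7).

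Now suppose that $s=1$. Put $\Phi_{-1}=\Phi$ and $\Phi_k=\Phi+p_k$. We claim that

$$\Phi_{k-1}(y_k)\le\inf\Phi_{k-1}+D_k. \tag{8}$$

For $k=0$ this is (6). If (8) holds and $\|y-y_k\|>\rho_k$, then

$$\Phi_k(y)>\inf\Phi_{k-1}+D_k\ge\Phi_{k-1}(y_k)=\Phi_k(y_k).$$

So $\Phi_k$ attains its global infimum in $B[y_k;\rho_k]$. Since $4L\theta_k^2\rho_k^2=D_k/16$, inequality (5) gives (8) for $k+1$.

The function $\Phi_{k-1}-\Phi$ is $(\epsilon/4)$-Lipschitz. At termination, (8) therefore yields $\Phi(y_k)\le\Phi(y_k+d)+\epsilon\Delta/2$ for $\|d\|\le\Delta$. By Lemma 1(c), the output is $\epsilon$-critical.

Finally, $\theta_k^{-1}=64\cdot2^{-k}\sqrt{U_0}$, which exceeds one whenever Step 3 calls Algorithm 2. By Lemma 3, these calls cost at most

$$\sum_k4\theta_k^{-1}\log(9n)\le512\sqrt{U_0}\log(9n)$$

evaluations, and (7) completes the proof. $\square$

*Remark 2* Consider the separable program $\min\{b^Tc(x):Mc(x)=0\}$, where $b$ and $M$ are known and each $c_i$ is univariate. Its exact penalty function has the form (1), with $h(y)=b^Ty+\sigma\|My\|$. For a fixed $\sigma$ such that A1–A4 hold, Theorem 1 solves the penalty subproblem of Grapiglia et al. (2016, Algorithm 4) in $O(\epsilon^{-1}\log(2n))$ evaluations.

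## 5 A family of hard problems

The variables are arranged in $N$ stages. Each stage contains narrow wells at unknown positions, and a known quadratic links the stages. The wells of the earlier stages pull the next stage into its own wells. We shall show that every nearly critical point has reached the wells of the last stage.

Let $\gamma=1/s$. We link the stages by a fractional difference (Hosking 1981). Define coefficients by

$$(1-q)^\gamma=\sum_{k\ge0}b_kq^k,\qquad(1-q)^{-\gamma}=\sum_{k\ge0}a_kq^k.$$

For a sequence of vectors $x=(x_1,\dots,x_N)$, put $(Bx)_j=\sum_{k=1}^jb_{j-k}x_k$. Then $(B^{-1}x)_j=\sum_{k=1}^ja_{j-k}x_k$.

**Lemma 4** *For all $k\ge0$,*

$$\gamma(k+1)^{\gamma-1}\le a_k\le(k+1)^{\gamma-1},\qquad\sum_{i>k}|b_i|\le(k+1)^{-\gamma}. \tag{9}$$

*Moreover, $\|B\|\le2$ and $\|B^{-1}\|\le sN^\gamma$.*

*Proof* The binomial series gives

$$a_k=\prod_{i=1}^k\Big(1-\frac{1-\gamma}i\Big)=\frac\gamma{k+\gamma}\prod_{i=1}^k\Big(1+\frac\gamma i\Big),\qquad\sum_{i\le k}b_i=\prod_{i=1}^k\Big(1-\frac\gamma i\Big).$$

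For $\lambda\in[0,1]$, we have $1-\lambda/i\le(1+1/i)^{-\lambda}$ and $1+\lambda/i\ge(1+1/i)^\lambda$. This proves the bounds on $a_k$ and shows that $0\le\sum_{i\le k}b_i\le(k+1)^{-\gamma}$. In particular, $\sum_ib_i=0$. Since $b_i\le0$ for $i\ge1$, we get $\sum_{i>k}|b_i|=\sum_{i\le k}b_i$. The two operator norms are at most $\sum_k|b_k|=2$ and $\sum_{k<N}a_k\le N^\gamma/\gamma$. $\square$

An algorithm explores all stages in parallel, so it will hit some wells prematurely. We shall delete those wells. The following projector allows the remaining wells of a stage to compensate for them. Its construction is the usual proof of the restricted isometry property (Baraniuk et al. 2008).

**Lemma 5** *There is an absolute even constant $m_0\ge4$ with the following property. For every integer $\nu\ge1$ and $m=m_0\nu$, there is an orthogonal projector $\Pi$ on $(\mathbb R^s)^m$, of rank $sm/2$, such that*

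$$\tfrac14\|y\|^2\le\|\Pi y\|^2\le\tfrac34\|y\|^2 \tag{10}$$

*whenever at most $2\nu$ of the $m$ blocks of $y$ are nonzero.*

*Proof* Let $\Pi_0$ project $\mathbb R^m$ onto a uniformly random subspace of dimension $m/2$. For a fixed unit vector $y$, the event $|y^T\Pi_0y-\frac12|>\frac18$ has probability at most $2e^{-m/200}$ (Dasgupta and Gupta 2003, Lemma 2.2).

The unit sphere of $\mathbb R^{2\nu}$ has a $\frac14$-net of at most $9^{2\nu}$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net (Vershynin 2012, Lemmas 5.2 and 5.4). Hence all principal submatrices of $\Pi_0-\frac12I$ of order $2\nu$ have norm at most $\frac14$, except with probability at most

$$2\binom m{2\nu}9^{2\nu}e^{-m/200}\le2\left[(9em_0/2)^2e^{-m_0/200}\right]^\nu.$$

This is less than one for large $m_0$. Take $\Pi=\Pi_0\otimes I_s$. $\square$

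Fix $\nu\ge1$ and $N\le e^\nu$, so that

$$\sum_{k=1}^N\frac1k\le2\nu. \tag{11}$$

Write $x=(x_1,\dots,x_N)$ and $x_j=(x_{j1},\dots,x_{jm})$, with $x_{ji}\in\mathbb R^s$. The well is the function

$$\omega(y)=\begin{cases}\frac12\|y\|^2-1,&\|y\|\le1,\\-\frac12(2-\|y\|)^2,&1\le\|y\|\le2,\\0,&\|y\|\ge2.\end{cases}$$

It satisfies $-1\le\omega\le0$, and its gradient is $1$-Lipschitz. Also, $\nabla\omega(y)^Ty$ is nonnegative and equals $\|y\|^2$ when $\|y\|\le1$.

Given centres $z=(z_{ji})$ and sets $E_j\subseteq\{1,\dots,m\}$ of deleted wells, define

$$c_{ji}(x)=\begin{cases}\omega(x_{ji}-z_{ji}),&i\notin E_j,\\0,&i\in E_j.\end{cases}$$

With $\mu=1/(288s^2)$, let

$$F(x)=\frac\mu2\|Bx\|^2+\frac12\sum_{j=1}^N\|(I-\Pi)x_j\|^2+\sum_{j,i}c_{ji}(x). \tag{12}$$

This is an instance of (1). The first two terms form $f$, which does not depend on $z$ or on the sets $E_j$. The function $h$ is the sum of its arguments, and we equip $\mathbb R^r$ with the $\ell_1$-norm.

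**Lemma 6** *For every $z$ and $E_1,\dots,E_N$, the function $F$, with the origin as starting point, satisfies* A1–A4 *with*

$$L=3,\qquad D=Nm,\qquad R=24s^2N^\gamma\sqrt{Nm}.$$

*Proof* We have $L_f\le4\mu+1\le2$ and $L_h=1$. Since the components use disjoint blocks,

$$\|(J_c(x)-J_c(y))d\|_1\le\sum_{j,i}\|x_{ji}-y_{ji}\|\,\|d_{ji}\|\le\|x-y\|\,\|d\|.$$

So we may take $L_c=1$. Next, $F(0)\le0$ and $F(x)\ge\frac\mu2\|Bx\|^2-Nm$. This gives $D$, and the bound on $\|B^{-1}\|$ in Lemma 4 gives $R$. $\square$

Set

$$A^2=\sum_{k=0}^{N-1}a_k^2,\qquad\epsilon_0=\frac\mu{12sA}. \tag{13}$$

**Lemma 7** *Suppose that, for all $j$,*

$$\Pi z_j=z_j,\qquad\|(Bz)_j\|\le\frac1{12s},\qquad|E_j|\le\nu. \tag{14}$$

*If $\|\nabla F(x)\|\le\epsilon_0$, then $\|x_{Ni}-z_{Ni}\|\le1$ for some $i\notin E_N$.*

*Proof* For $y\in(\mathbb R^s)^m$, define

$$G_j(y)=\|(I-\Pi)y\|^2+\sum_{i\notin E_j}\nabla\omega(y_i)^Ty_i\ge0.$$

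We first show that

$$\|y\|^2\le\nu\quad\Longrightarrow\quad\|y\|^2\le9G_j(y). \tag{15}$$

Indeed, $S=E_j\cup\{i:\|y_i\|>1\}$ has at most $2\nu$ elements. Write $y=y'+y''$, with $y'$ supported on $S$ and $y''$ on its complement. Then $G_j(y)\ge\|(I-\Pi)y\|^2+\|y''\|^2$. By (10),

$$\|y'\|\le2\|(I-\Pi)y'\|\le2\|(I-\Pi)y\|+2\|y''\|.$$

Thus $\|y'\|^2\le8G_j(y)$, and (15) follows.

Let $d=x-z$ and $\delta=\sqrt\nu/(8s)$. We prove by induction that $\|d_j\|\le\delta$ for all $j$. Fix $j\ge1$ and assume this bound for all smaller indices. Below, $k$ ranges over $0,\dots,N-j$. Define a test vector $v$ by

$$v_i=0\quad(i<j),\qquad v_{j+k}=\frac{d_{j+k}}{k+\gamma}.$$

Put $u_k=(Bv)_{j+k}$ and $X=\big(\sum_k(k+1)\|u_k\|^2\big)^{1/2}$. Then $u_0=sd_j$. By (11) and the Cauchy–Schwarz inequality,

$$\sum_k\|u_k\|\le\sqrt{2\nu}\,X\le12s\delta X. \tag{16}$$

Since $\Pi z_i=z_i$ for all $i$,

$$\nabla F(x)^Tv=\mu\sum_k(Bx)_{j+k}^Tu_k+\sum_k\frac{G_{j+k}(d_{j+k})}{k+\gamma}. \tag{17}$$

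The last sum is at least $sG_j(d_j)$. In the first sum, we split

$$(Bx)_{j+k}=(Bz)_{j+k}+P_k+W_k,\qquad P_k=\sum_{i<j}b_{j+k-i}d_i,\qquad W_k=\sum_{i=0}^kb_{k-i}d_{j+i}.$$

By (14) and (16), the terms $(Bz)_{j+k}$ contribute at most $\delta X$ in absolute value. By (9) and the induction hypothesis, $\|P_k\|\le\delta(k+1)^{-\gamma}$. Hence

$$\Big|\sum_kP_k^Tu_k\Big|\le\delta X\Big(\sum_k(k+1)^{-1-2\gamma}\Big)^{1/2}\le\delta X\sqrt{1+s/2}\le2s\delta X.$$

To treat $W_k$, let $\hat d(q)$, $\hat v(q)$ and $\hat u(q)$ be the generating polynomials of $d_{j+k}$, $v_{j+k}$ and $u_k$. Modulo $q^{N-j+1}$, we have $\hat d=q\hat v'+\gamma\hat v$ and $\hat v=(1-q)^{-\gamma}\hat u$. Therefore

$$(1-q)^\gamma\hat d=q\hat u'+\frac{\gamma}{1-q}\,\hat u,\qquad\text{that is,}\qquad W_k=ku_k+\gamma\sum_{i=0}^ku_i.$$

It follows that

$$\sum_kW_k^Tu_k=\sum_k\Big(k+\frac\gamma2\Big)\|u_k\|^2+\frac\gamma2\Big\|\sum_ku_k\Big\|^2\ge\frac{X^2}{2s}.$$

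Finally, $v$ is the convolution of $(a_k)$ with $(u_k)$, so $\|v\|\le A\sum_k\|u_k\|$. By (13) and (16), the left side of (17) is at most $\epsilon_0\|v\|\le\mu\delta X$. Collecting these estimates, we obtain

$$\frac\mu{2s}X^2+sG_j(d_j)\le(2+2s)\mu\delta X\le4s\mu\delta X. \tag{18}$$

Inequality (18) first gives $X\le8s^2\delta$. Thus $\|d_j\|\le X/s\le\sqrt\nu$, and (15) applies. Using (18) again,

$$\|d_j\|^2\le9G_j(d_j)\le36\mu\delta X\le288s^2\mu\delta^2=\delta^2.$$

This completes the induction.

In particular, $\|d_N\|^2\le\nu$, so at most $\nu$ blocks of $d_N$ have norm greater than one. Since $|E_N|\le\nu$ and $m>2\nu$, the lemma follows. $\square$

## 6 Lower complexity bound

We now choose $z$ and the sets $E_j$ by a resisting oracle (Nemirovski and Yudin 1983). The position of a well $k$ stages ahead must be uncertain by about $k^{1/s}$, although $Bz$ has to stay bounded. To achieve this, we add independent piecewise constant sequences on all dyadic scales. The idea comes from the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). Bubeck and Mikulincer (2020) used such paths for lower bounds in the plane.

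Let

$$\sigma=\frac1{24s^{3/2}m_0^{1/2}\nu},\qquad w=\left\lceil18m_0\nu\Big(\frac{16s}\sigma\Big)^s\right\rceil,\qquad Q=2^\nu,\qquad N=Qw. \tag{19}$$

Since $w=O_s(\nu^{s+1})$, there is $\nu_s$ such that $2N<e^\nu$ for all $\nu\ge\nu_s$.

**Lemma 8** *Let $\nu\ge\nu_s$. Consider a deterministic algorithm that makes fewer than $Q$ evaluations of $(c,J_c)$ on every function (12). Then, for one of these functions, its output $x$ satisfies $\|\nabla F(x)\|>\epsilon_0$.*

*Proof* We may assume that the algorithm evaluates at exactly $Q-1$ points $x^1,\dots,x^{Q-1}$ and returns $x^Q$.

*The centres.* Let $\mathcal I$ consist of the integer intervals

$$\big((k-1)2^\ell w,\ k2^\ell w\big],\qquad0\le\ell\le\nu,\quad1\le k\le2^{\nu-\ell}.$$

Each $j\in\{1,\dots,N\}$ lies in exactly $\nu+1$ of them. Take independent standard Gaussian vectors $\xi_I\in(\mathbb R^s)^m$ for $I\in\mathcal I$, and set

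$$\zeta_j=\sigma\sum_{I\ni j}\Pi\xi_I,\qquad z=B^{-1}\zeta.$$

Then $\Pi z_j=z_j$ for all $j$.

*The answers.* Define

$$E_j=\left\{i:\|x^t_{ji}-z_{ji}\|\le2\text{ for some }t\ge1\text{ with }tw\le j\right\}. \tag{20}$$

At $x^t$, report the true values and gradients of the components $c_{ji}$ with $j<tw$. Report zero for all other values and gradients.

This recursion is well defined, because the sets $E_j$ with $j<tw$ involve only $x^1,\dots,x^{t-1}$. The answers are also correct for the final function. Indeed, if $j\ge tw$, then either $i\in E_j$ or $\|x^t_{ji}-z_{ji}\|>2$. In both cases, $c_{ji}$ vanishes near $x^t$.

Since $N=Qw$, definition (20) gives $\|x^Q_{Ni}-z_{Ni}\|>2$ for every $i\notin E_N$. By Lemma 7, it suffices to show that (14) holds with positive probability.

*The size of $Bz$.* We have $\|\zeta_j\|^2=\sigma^2(\nu+1)Y$, where $Y$ is chi-squared with $\kappa=sm/2\ge2\nu$ degrees of freedom. Since $\mathbb Ee^{Y/4}=2^{\kappa/2}$, Markov's inequality gives $\Pr(Y>4\kappa)\le e^{-\kappa/2}\le e^{-\nu}$. If $Y\le4\kappa$, then $\|\zeta_j\|^2\le4sm_0\nu^2\sigma^2=(12s)^{-2}$. Thus

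$$\Pr\Big(\|\zeta_j\|>\frac1{12s}\Big)\le e^{-\nu}. \tag{21}$$

*The uncertainty of a centre.* Let $\mathcal F_t$ be generated by those $\xi_I$ for which $I$ meets $[1,(t-1)w]$. By construction, $x^1,\dots,x^t$ are functions of $\zeta_1,\dots,\zeta_{(t-1)w}$, so they are $\mathcal F_t$-measurable.

Fix $j\ge tw$, and put

$$\lambda=j-(t-1)w,\qquad p=p(t)=\lfloor j/w\rfloor-t+1.$$

Then $1\le p\le Q$ and $pw\le\lambda<(p+1)w$. The interval $((t-1)w,j]$ contains $p$ consecutive members of $\mathcal I$ of length $w$. Choose $\ell$ with $2^{\ell+1}\le p+1<2^{\ell+2}$. Any $2^{\ell+1}-1$ consecutive members of length $w$ cover a member of length $2^\ell w$. Hence $((t-1)w,j]$ contains some $I\in\mathcal I$ with $|I|\ge\lambda/4$.

The vector $\xi_I$ is independent of $\mathcal F_t$. By (9), the coefficient of $\Pi\xi_I$ in $z_j$ is

$$\sigma\sum_{k\in I}a_{j-k}\ge\sigma\,\frac\lambda4\,\gamma\lambda^{\gamma-1}.$$

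Consequently, given $\mathcal F_t$, the vector $z_j$ is Gaussian with covariance $\beta^2\Pi$, where

$$\beta\ge\frac{\sigma\,(p(t)w)^{1/s}}{4s}. \tag{22}$$

*The number of deleted wells.* Fix $j$, a set $S\subseteq\{1,\dots,m\}$ with $|S|=\nu$, and indices $t_i\le j/w$ for $i\in S$. Let $H_i$ be the event $\|x^{t_i}_{ji}-z_{ji}\|\le2$.

Choose $i\in S$ with the largest $t_i$. Condition on $\mathcal F_{t_i}$ and on the blocks $z_{ji'}$ with $i'\in S\setminus\{i\}$. This determines $x^{t_i}$ and all the other events $H_{i'}$.

By (10), the covariance of $(z_{ji'})_{i'\in S}$ given $\mathcal F_{t_i}$ is at least $\beta^2I/4$, with $\beta$ as in (22) for $t=t_i$. Schur complements preserve this lower bound. Under the full conditioning, $z_{ji}$ therefore has a Gaussian density bounded by $(2\pi)^{-s/2}(2/\beta)^s\le\beta^{-s}$. A ball of radius two in $\mathbb R^s$ has volume at most $4^s$, so the conditional probability of $H_i$ is at most

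$$\Big(\frac4\beta\Big)^s\le\frac{(16s/\sigma)^s}{w\,p(t_i)}\le\frac1{18m_0\nu\,p(t_i)}.$$

Removing $i$ from $S$ and repeating the argument, we obtain

$$\Pr\Big(\bigcap_{i\in S}H_i\Big)\le\prod_{i\in S}\frac1{18m_0\nu\,p(t_i)}.$$

Now sum over the indices $t_i$ and the sets $S$. Since $\sum_{p=1}^Q1/p\le2\nu$ and $\binom m\nu\le(3m_0)^\nu$,

$$\Pr(|E_j|\ge\nu)\le(3m_0)^\nu(9m_0)^{-\nu}\le e^{-\nu}. \tag{23}$$

By (21) and (23), condition (14) fails with probability at most $2Ne^{-\nu}<1$. $\square$

Rescaling gives the main result.

**Theorem 2** *For each $s\ge1$, there are constants $\kappa_s,\bar T_s>0$ with the following property. Suppose that $n\ge T_s\ge\bar T_s$. Then every deterministic algorithm that finds an $\epsilon$-critical point of every problem in $\mathcal P_s(n,L,D,R)$ needs at least*

$$\kappa_s\,\frac{T_s}{\log^{s+3}T_s} \tag{24}$$

*evaluations in the worst case, even if each evaluation also returns $J_c(x)$. The bound already holds on a subclass in which $f$ is a fixed convex quadratic, $h$ is the sum, $\mathbb R^r$ has the $\ell_1$-norm, and the sets $S_i$ are fixed and disjoint.*

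*Proof* Take $\nu\ge\nu_s$ and the parameters (19), and suppose for now that $smN\le n$. Append $n-smN$ variables $x'$ and add $\frac12\|x'\|^2$ to $f$. The constants in Lemma 6 remain valid, and the norm of the gradient can only increase. Thus Lemma 8 still applies. Set

$$\Phi(x)=\frac{3\epsilon^2}{L\epsilon_0^2}\,F\Big(\frac{L\epsilon_0}{3\epsilon}\,x\Big),$$

scaling $f$ and $c$ in the same way. Then A1–A3 hold with the prescribed $L$. Moreover, $\psi_1(x)\le\epsilon$ if and only if $\|\nabla F\|\le\epsilon_0$ at the corresponding point.

By Lemma 6, A4 holds provided that

$$\frac{3Nm}{\epsilon_0^2}\le U,\qquad\frac{72s^2N^\gamma\sqrt{Nm}}{\epsilon_0}\le V.$$

By (13), it is enough to have

$$C\nu NA^2\le U,\qquad C\nu N^{1+2/s}A^2\le V^2, \tag{25}$$

where $C\ge sm_0$ depends only on $s$.

If $s=1$, then $A^2=N$ and $U,V\ge T_1^2$. If $s\ge2$, then $A^2\le2\nu$ by (9) and (11), while $U\ge T_s$ and $V^2\ge T_s^{1+2/s}$. In both cases, (25) and $smN\le n$ follow from $2C\nu^2N\le T_s$. By (19), this holds if

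$$C'\nu^{s+3}2^\nu\le T_s, \tag{26}$$

where $C'\ge1$ depends only on $s$.

Let $\nu$ be the largest integer satisfying (26). If $\bar T_s$ is large enough, then $\nu\ge\nu_s$. By Lemma 8, at least $2^\nu$ evaluations are needed. Since $T_s<C'(\nu+1)^{s+3}2^{\nu+1}$ and $2^\nu\le T_s$, we obtain (24). $\square$

**Corollary 1** *Fix $s$, $L$, $D$ and $R$. For all sufficiently small $\epsilon$ and all $n\ge T_s$, the deterministic evaluation complexity of $\mathcal P_s(n,L,D,R)$ has the following order, up to factors polylogarithmic in $n$ and $1/\epsilon$:*

(a) *if $R=+\infty$, it is $\epsilon^{-1}$ for $s=1$ and $\epsilon^{-2}$ for $s\ge2$;*

(b) *if $R<+\infty$, it is $\epsilon^{-1/2}$ for $s=1$ and $\epsilon^{-2s/(s+2)}$ for $s\ge2$.*

*Proof* Combine Theorems 1 and 2 with (3). $\square$

*Remark 3* A quadratic is a sum of functions of at most two variables. For $s=2$, the hard objective is therefore a smooth sum of bivariate functions with an $L$-Lipschitz gradient. For large $U$ and $n\ge U$, deterministic first-order methods need $\Omega(U/\log^5U)$ evaluations on such sums, even when they see each term separately.

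It is instructive to compare part (b) with the results in fixed dimension. Vavasis (1993) obtained the exponent $2d/(d+2)$ for smooth functions on $[0,1]^d$, and Bubeck and Mikulincer (2020) lowered it to $2(d-1)/(d+1)$. Corollary 1 shows that, for $s\ge2$, no such deterministic improvement is possible when many functions of $s$ variables are coupled by a known quadratic. There, the exponent of Vavasis is optimal, with the number of variables per component in place of the dimension.

## 7 Conclusions

We have determined, up to logarithmic factors and for sufficiently large $n$, how far a known sparsity pattern allows deterministic algorithms to improve the bound (2). With only the initial gap bounded, univariate components reduce the exponent from two to one, while bivariate components give no reduction. With a bounded level set, the exponent is $1/2$ for $s=1$ and $2s/(s+2)$ for $s\ge2$.

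Several questions remain open. The deletion of wells depends on the algorithm, so Theorem 2 does not cover randomized methods. It also does not cover the subclass in which $L_h$ and $L_c$ are measured with the Euclidean norm on $\mathbb R^r$. Finally, we do not know the exact logarithmic factors, or whether the bounds of Theorem 1 can be attained with polynomial arithmetic cost.
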